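\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\N}{\mathcal{N}}
\newcommand{\law}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}

\title{Wasserstein Convergence Guarantees for Score-Based Generative Models beyond the $\sqrt d/\epsilon$ Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Euler sampler for score-based generative models with a general linear forward SDE. Gao, Nguyen and Zhu bounded its iteration complexity in the 2-Wasserstein distance by $\widetilde{\mathcal O}(d/\epsilon^2)$ for smooth, strongly log-concave data. Later work reached $\sqrt d/\epsilon$, a rate regarded as optimal because of Gaussian examples. We prove a bound, valid for every forward process and stepsize, in which a Gaussian component of the data is treated exactly and the rest contributes a dimension-free error. Suppose the data are the sum of a log-concave vector with $L_2$-norm $\Gamma$ and an independent centered Gaussian vector with unknown, possibly zero, covariance. Then an explicit forward process needs $\widetilde{\mathcal O}(1+\Gamma/\epsilon)$ iterations, and the dimension appears only in a squared logarithm. Neither smoothness nor strong log-concavity is needed, and the bound extends to the non-log-concave classes of recent Wasserstein analyses. We also show that the order $\Gamma/\epsilon$ is necessary for every forward process whose Euler steps do not overshoot.
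\end{abstract}

\section{Introduction}

A score-based generative model (SGM) adds noise to a data distribution $p_0$ on $\R^d$, learns the scores of the noisy distributions, and uses them to undo the noise \cite{Ho,Song}. We consider the forward processes
\begin{equation}\label{eq:forward}
dx_t=-f(t)x_t\,dt+g(t)\,dW_t,\qquad x_0\sim p_0,\quad 0\le t\le T,
\end{equation}
with $f,g$ continuous and nonnegative. They include the variance exploding (VE) models, $f\equiv0$, and the variance preserving (VP) models, $f=\beta/2$ and $g^2=\beta$. If $p_t$ is the density of $x_t$, the time reversal of \eqref{eq:forward} solves
\begin{equation}\label{eq:reverse}
d\tilde x_t=\bigl[f(T-t)\tilde x_t+g(T-t)^2\nabla\log p_{T-t}(\tilde x_t)\bigr]dt+g(T-t)\,d\bar W_t .
\end{equation}
Samples are produced by $K$ Euler steps for \eqref{eq:reverse} with an estimated score.

Gao, Nguyen and Zhu \cite{GNZ} bounded the 2-Wasserstein error of this sampler for general $f$ and $g$. They assume that $p_0$ is smooth and strongly log-concave, that the score is Lipschitz in time, and that the stepsize is small. The best choices of $f,g$ in their theorem give accuracy $\epsilon$ after $\widetilde{\mathcal O}(d/\epsilon^2)$ steps, and they prove a lower bound of order $\sqrt d/\epsilon$ for Gaussian data. Several authors have since attained $\sqrt d/\epsilon$, up to logarithms, for the Euler sampler and its close variants \cite{AVD,WW,Ste,Koike,ZPW}.

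We show that the same sampler can do much better. Its cost is governed by the size of the non-Gaussian part of the data, which may be bounded or zero when $d$ is large.

\medskip\noindent\textbf{Our Contributions.}
Write $x_0=U+V$, where $V\sim\N(0,S)$ is independent of $U$, and put $\Gamma=\|U\|_{L_2}$. The choice $S=0$ is always available, and $\Gamma\le\|x_0\|_{L_2}$ for every choice.
\begin{itemize}
\item For all $f$, $g$ and all stepsizes, we bound the error by the exact error of the sampler on $\N(0,S)$ plus terms that do not involve $d$ (Theorem~\ref{thm:main}). The bound holds whenever $U$ is log-concave. With $S=0$, it also holds under an integrable one-sided Lipschitz bound on the score.

\item We give a forward process, independent of the decomposition, for which
\[
K=\mathcal O\bigl(\ell^2(1+\Gamma/\epsilon)\bigr),\qquad \ell=\log(3dR/\epsilon),
\]
iterations suffice, where $R$ bounds $\|x_0\|_{L_4}$ (Theorem~\ref{thm:geo}). Under the usual scaling $\|x_0\|_{L_2}=\mathcal O(\sqrt d)$ this is at most $\widetilde{\mathcal O}(\sqrt d/\epsilon)$. It is $\widetilde{\mathcal O}(1/\epsilon)$ for all log-concave data with bounded second moment, and $\mathcal O(\ell^2)$ for all centered Gaussian data.

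\item For standard VP and VE models, the power of $d$ in the resulting complexity decreases from one to zero as the schedule changes from constant to polynomial to exponential (Table~\ref{table:summary}).

\item We prove a lower bound $\Omega(\Gamma/\epsilon)$ with an absolute constant. It applies to all $f,g$ whose steps do not overshoot, including those tuned to $K$ and to the target (Proposition~\ref{prop:lower}).

\item We do not compare the sampler with the exact reverse process. An Euler step injects slightly too much noise in all $d$ directions, and that comparison pays for each of them. We compare it with $U$ plus the sampler's own Gaussian noise. The score is then evaluated at the wrong noise level, and our key lemma shows that the cost of this mismatch is dimension-free (Lemma~\ref{lem:key}).
\end{itemize}

\subsection{Related Work}

Bounds of order $\sqrt d/K$ are due to Arsenyan, Vardanyan and Dalalyan \cite{AVD}, Wang and Wang \cite{WW}, St\'ephanovitch \cite{Ste}, Koike \cite{Koike}, and Zhang, Pang and Wang \cite{ZPW}. Koike's paper is the closest to ours in scope: it treats general variance schedules, one-sided Lipschitz scores and general log-concave targets. Wang and Wang also obtain a bound in terms of a trace, for smooth perturbations of a Gaussian when the base noise has a covariance of bounded trace. Our noise is isotropic and is not adapted to the data. We take from \cite{AVD,Koike} the observation that conditionally centered local errors add up in squares.

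Adaptation to low dimension is known for the denoising diffusion probabilistic model (DDPM) with a particular choice of the injected variance. Li and Yan \cite{LY} proved this in total variation. Hiro \cite{Hiro} proved a Wasserstein version for bounded data, with a factor exponential in the inverse early stopping time. That sampler reproduces the noise level exactly when the data are a point mass, so the mismatch studied here does not arise. These results do not remove the cost of a full-dimensional Gaussian component. Li, Cai and Wei \cite{LCW} obtain dimension-free total variation bounds for Gaussian mixtures with a common isotropic covariance.

For Gaussian data, Perbost, Bach and Marion \cite{PBM} give an asymptotically exact error analysis. Hurault, Moreau and Peyr\'e \cite{HMP} expand the Euler error in the stepsize and use the expansion to tune the noise and rescaling schedules. Our forward process also uses a rescaling, which cancels the error to all orders and for all covariances at once. The mechanism is the classical exponential accuracy of the trapezoidal rule \cite{TW}. A better dependence on $\epsilon$ can be obtained by changing the algorithm \cite{CCDR,ZPW}; we keep the algorithm of \cite{GNZ}.

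\medskip\noindent\textbf{Notations.}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\|z\|_{L_p}=(\E|z|^p)^{1/p}$, and $\law(z)$ for the law of $z$. The distance $\W_2$ between two laws is the infimum of $\|z-z'\|_{L_2}$ over their couplings. The symbol $\lesssim$ hides a constant that depends only on the parameters $\kappa,\Lambda$ introduced below, and on the exponent $p$ in Table~\ref{table:summary}. For log-concave $U$ we have $\kappa=1$ and $\Lambda=0$. The symbol $\widetilde{\mathcal O}$ also hides logarithmic factors.

\section{Preliminaries on SDE-Based Diffusion Models}

\textbf{Forward process.}
Put $a(t)=\exp(-\int_0^tf)$ and $\tau(t)=\int_0^t(g/a)^2$. Then $x_t/a(t)$ has density $q_{\tau(t)}$, where $q_\tau=p_0*\N(0,\tau I)$. Tweedie's formula gives $\nabla^2\log q_\tau\succeq-I/\tau$. If $p_0$ is $m$-strongly log-concave, $m\ge0$, then $\nabla^2\log q_\tau\preceq-\frac{m}{1+m\tau}I$; see \cite{SW}.

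\medskip\noindent\textbf{Discretization and algorithm.}
Let $T=K\eta$ and index the steps by forward time:
\[
F_j=\int_{(j-1)\eta}^{j\eta}f,\quad G_j=\int_{(j-1)\eta}^{j\eta}g^2,\quad a_j=a(j\eta),\quad \tau_j=\tau(j\eta),\quad h_j=\tau_j-\tau_{j-1}.
\]
We assume $G_j>0$ throughout. Given a score estimate $\hat s$ and independent standard Gaussian vectors $\xi_j$, the sampler of \cite{GNZ} draws $y_0\sim\N(0,a_K^2\tau_KI)$ and sets
\begin{equation}\label{eq:alg}
y_{K-j+1}=(1+F_j)y_{K-j}+G_j\,\hat s(y_{K-j},j\eta)+\sqrt{G_j}\,\xi_j,\qquad j=K,\dots,1 .
\end{equation}

\noindent\textbf{Rescaled iterates.}
Let $z_j=y_{K-j}/a_j$. The function $\hat s_j(z)=a_j\hat s(a_jz,j\eta)$ estimates $s_j=\nabla\log q_{\tau_j}$. We have $z_K\sim\N(0,\tau_KI)$, $z_0=y_K$, and
\begin{equation}\label{eq:z}
z_{j-1}=A_jz_j+B_j\hat s_j(z_j)+\sqrt{C_j}\,\xi_j,
\end{equation}
where $A_j=(1+F_j)e^{-F_j}$, $C_j=G_j/a_{j-1}^2$ and $B_j=e^{F_j}C_j$. Note that
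\begin{equation}\label{eq:ABC}
1-A_j=\int_0^{F_j}ue^{-u}du\le\tfrac12F_j^2,\qquad e^{-2F_j}h_j\le C_j\le h_j .
\end{equation}

\section{Main Results}

\subsection{Assumptions}

For a law $\nu$, a matrix $Q\succ0$ and $\theta\in\R^d$, let $\nu_{Q,\theta}$ be the probability measure proportional to $\exp(\langle\theta,u\rangle-\frac12\langle u,Qu\rangle)\,\nu(du)$.

\begin{assumption}\label{as:1}
We have $p_0=\law(U+V)$, where $U\sim\nu$ has a finite fourth moment and is independent of $V\sim\N(0,S)$, $S\succeq0$. For some $\kappa\ge1$,
\begin{equation}\label{eq:BL}
\Var_{\nu_{Q,\theta}}(\phi)\le\kappa\int\langle Q^{-1}\nabla\phi,\nabla\phi\rangle\,d\nu_{Q,\theta}
\end{equation}
for all $\theta$, all $Q\succ0$ that are functions of $S$, and all polynomials $\phi$ of degree at most two.
\end{assumption}

We write $\mu=\E U$, $\Sigma=\Cov U$ and $\Gamma=\|U\|_{L_2}$.

\begin{assumption}\label{as:2}
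There is a nonincreasing function $\lambda\ge0$ with $\Lambda=\int_0^\infty\lambda<\infty$ such that $\nabla^2\log q_\tau\preceq\lambda(\tau)I$ for all $\tau>0$.
\end{assumption}

The next proposition, proved in Appendix~\ref{app:classes}, gives the two cases we have in mind.

\begin{proposition}\label{prop:classes}
(a) If $U$ is log-concave, possibly supported on an affine subspace, then Assumptions~\ref{as:1} and~\ref{as:2} hold for every $S$, with $\kappa=1$ and $\Lambda=0$.

(b) If $p_0$ has a finite fourth moment and satisfies Assumption~\ref{as:2}, then Assumption~\ref{as:1} holds with $U=x_0$, $S=0$ and $\kappa=e^{2\Lambda}$.
\end{proposition}

Part (a) contains the targets of \cite{GNZ}. Part (b) contains those that satisfy the one-sided condition of \cite{Koike} with an integrable function $L$: take $\lambda(\tau)=t^2L(t)$ with $t=1/(1+\tau)$. As explained there, this covers weakly log-concave targets and the classes of \cite{AVD,Ste}.

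As in \cite{GNZ}, the score error is measured along the iterates.

\begin{assumption}\label{as:3}
For $1\le j\le K$, $\ \|\hat s(y_{K-j},j\eta)-\nabla\log p_{j\eta}(y_{K-j})\|_{L_2}\le M_j$.
\end{assumption}

We put $\bar M=\max_ja_j\tau_jM_j$. It bounds the $L_2$ error of the denoiser $z_j+\tau_j\hat s_j(z_j)$.

\subsection{Main Result}

For $1\le j\le K$ let $P_j=(S+\tau_jI)^{-1}$ and $D_j=(1-A_j)I+B_jP_j$. Starting from $\Xi_K=\tau_KI$ and $Q_K=I/\tau_K$, define
\begin{equation}\label{eq:XiQ}
\Xi_{j-1}=(I-D_j)^2\,\Xi_j+C_jI,\qquad Q_{j-1}=Q_j+D_j^2/C_j .
\end{equation}
These matrices are functions of $S$, so \eqref{eq:XiQ} is a scalar recursion for each eigenvalue of $S$. The matrix $\Xi_j$ is the covariance of $z_j$ when the target is $\N(0,S)$ and the score is exact. For $1\le j\le K$ set
\begin{align}
\delta_j^\circ&=\|P_j\Xi_j+P_j^{-1}Q_j-2I\|^{1/2},&
\delta_j&=\delta_j^\circ+|\mu|/\sqrt{\tau_K},\label{eq:delta}\\
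\Gamma_j^2&=\tau_j\tr\bigl(\Sigma(\Sigma+\tau_jI)^{-1}\bigr),&
\chi_j&=e^{\delta_j}\min\bigl\{1,\ \kappa\|D_j^2Q_j^{-1}\|/C_j\bigr\}.
\end{align}
The number $\delta_j$ measures the mismatch between the noise the iterates carry and the noise the score expects. In our examples, $\delta_j^\circ$ and $\chi_j$ are controlled by the relative changes of the noise level. The number $\Gamma_j$ measures how much of $U$ is unresolved at level $\tau_j$, and
\begin{equation}\label{eq:Gj}
\Gamma_j\le\min\bigl\{\Gamma,\sqrt{\tau_j\rank\Sigma}\bigr\}.
\end{equation}

Finally, let $\gamma_j$ be the Lipschitz constant of $\Phi_j(z)=A_jz+B_js_j(z)$, and let $w_j=\gamma_1\cdots\gamma_j$, $w_0=1$. The eigenvalues of $\nabla\Phi_j$ lie in $[A_j-B_j/\tau_j,\ A_j+B_j\lambda(\tau_j)]$. If $F_j\le1/2$, then \eqref{eq:ABC} gives $\gamma_j\le1+2h_j\lambda(\tau_j)$. Hence
\begin{equation}\label{eq:w}
\max_jF_j\le1/2\quad\Longrightarrow\quad\max_jw_j\le e^{2\Lambda}.
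\end{equation}
Likewise, if $p_0$ is $m$-strongly log-concave and $F_j=0$, then
\begin{equation}\label{eq:wm}
\gamma_j\le(1+m\tau_{j-1})/(1+m\tau_j).
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:1}--\ref{as:3} hold. For all $f$, $g$, $K$ and $\eta$,
\begin{equation}\label{eq:main}
\W\bigl(\law(y_K),\ \nu*\N(0,\Xi_0)\bigr)\le\mathcal E_0+\mathcal E_1+\mathcal E_2 .
\end{equation}
Consequently, with $\mathcal G=\|\Xi_0^{1/2}-S^{1/2}\|_F$,
\begin{equation}\label{eq:main2}
\W(\law(y_K),p_0)\le\mathcal G+\mathcal E_0+\mathcal E_1+\mathcal E_2 .
\end{equation}
Here, with $\psi(\delta)=\sqrt2\,e^{\delta/2}\bigl(\exp(4\kappa\delta e^{2\delta})-1\bigr)$,
\begin{align*}
\mathcal E_0&=w_K\min\Bigl\{\|U-\mu\|_{L_2},\ \frac{\|U-\mu\|_{L_4}^2}{\sqrt{\tau_K}}\Bigr\}+\frac{|\mu|\,\|\Xi_0\|^{1/2}}{\sqrt{\tau_K}},\\
\mathcal E_1&=\sum_{j=1}^Kw_{j-1}\Bigl(F_j^2\,\Gamma+\psi(\delta_j)\frac{B_j}{\tau_j}\Gamma_j\Bigr)
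+\Bigl(\sum_{j=1}^Kw_{j-1}^2\,\chi_j\frac{B_j^2}{\tau_j^2}\Gamma_j^2\Bigr)^{1/2},\\
\mathcal E_2&=\sum_{j=1}^Kw_{j-1}B_ja_jM_j .
\end{align*}
\end{theorem}

The terms $\mathcal E_0$, $\mathcal E_1$ and $\mathcal E_2$ account for initialization, discretization and score estimation. None of them contains $d$ or $\tr S$. Since $\psi(\delta)=\mathcal O(\delta)$ for bounded $\delta$, each step enters the first sum in $\mathcal E_1$ at second order. The dimension enters only through $\mathcal G$, which is exactly the error of the sampler on $\N(0,S)$. It can be made very small by the choice of $f$ and $g$.

\subsection{Examples}

Our main example is an exponential VE model with a small drift on the first time interval. Given $R\ge\|x_0\|_{L_4}$, $0<\epsilon\le R$ and $K\ge2$, put
\begin{equation}\label{eq:par}
\ell=\log\frac{3dR}{\epsilon},\qquad \tau_1=\frac{\epsilon^2}{d},\qquad \tau_K=\frac{R^4\ell^2}{\epsilon^2},\qquad \eta=\frac{\log(\tau_K/\tau_1)}{K-1}.
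\end{equation}
Choose $f$ supported in $[0,\eta]$, and $g$, so that
\begin{equation}\label{eq:geo}
A_1=\Bigl(\frac{\eta}{e^\eta-1}\Bigr)^{1/2},\qquad \tau_j=\tau_1e^{(j-1)\eta}\quad(1\le j\le K).
\end{equation}
The first equation determines $F_1$. For the second, take $g(t)^2=e^{-2F_1}\tau_1e^{t-\eta}$ for $t\ge\eta$, and any positive continuous extension to $[0,\eta]$ with $\tau(\eta)=\tau_1$. The main effect of the drift is to multiply the output by $A_1$.

\begin{theorem}\label{thm:geo}
Let Assumptions~\ref{as:1}--\ref{as:3} hold. For $K\ge48\ell^2$, the model \eqref{eq:par}--\eqref{eq:geo} satisfies
\begin{equation}\label{eq:geo1}
\W(\law(y_K),p_0)\lesssim\epsilon+\frac{\ell^2\,\Gamma}{K}+\ell\bar M .
\end{equation}
Thus $K=\mathcal O(\ell^2(1+\Gamma/\epsilon))$ iterations give accuracy $\mathcal O(\epsilon)$ when $\bar M\le\epsilon/\ell$. If in addition $p_0$ is $m$-strongly log-concave with $m>0$, $\rank\Sigma\le n$, $\epsilon^2\le d/m$ and $M_j\le M$, then
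\begin{equation}\label{eq:geo2}
\W(\law(y_K),p_0)\lesssim\epsilon+\frac{\ell}{K}\Bigl(|\mu|+\sqrt{n/m}\Bigr)+\frac Mm\log(e+m\tau_K).
\end{equation}
\end{theorem}

The forward process does not use $S$ or $\nu$, so one may apply the theorem to the best decomposition of the data. Three cases illustrate the gain.
\begin{itemize}
\item For any centered log-concave target, take $S=0$. The complexity is $\widetilde{\mathcal O}(1+\sqrt{\tr\Cov x_0}/\epsilon)$. If the covariance has eigenvalues $i^{-2}$, $1\le i\le d$, this is $\widetilde{\mathcal O}(1/\epsilon)$.
\item For any centered Gaussian target, take $U=0$. Then $\lceil48\ell^2\rceil$ iterations suffice.
\item Let $p_0\propto\exp(-\frac12\langle x,Hx\rangle-\phi(Jx))$, with $H\succeq mI$, $J\in\R^{n\times d}$ and $\phi$ convex. Under $\N(0,H^{-1})$, the residual $V$ of the linear regression of $x$ on $Jx$ is independent of $Jx$. Reweighting by $e^{-\phi(Jx)}$ preserves both this independence and the law of $V$. So $U=x-V$ is log-concave with $\rank\Sigma\le n$, and the complexity is $\mathcal O(\ell^2+\ell(|\mu|+\sqrt{n/m})/\epsilon)$. This target is full-dimensional, and its covariance may have trace of order $d$.
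\end{itemize}

Theorem~\ref{thm:main} also applies to the standard models. Table~\ref{table:summary} lists the results, which are derived in Appendix~\ref{app:table}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|c|}
\hline
Model & Schedule & $K$\\
\hline\hline
VP & $\beta(t)=1$ & $\widetilde{\mathcal O}(d/\epsilon^2)$\\ \hline
VP & $\beta(t)=t^p$, $p\ge1$ & $\widetilde{\mathcal O}(d^{1/(p+1)}/\epsilon)$\\ \hline
VP & $\beta(t)=(\epsilon^2/d)e^t$ & $\widetilde{\mathcal O}(1/\epsilon)$\\ \hline
VE & $g(t)^2=(\epsilon^2/d)e^t$ & $\widetilde{\mathcal O}(1/\epsilon)$\\ \hline\hline
VE with drift on $[0,\eta]$ & \eqref{eq:par}--\eqref{eq:geo} & $\widetilde{\mathcal O}(1+\Gamma/\epsilon)$\\ \hline
\end{tabular}
\caption{Number of iterations that gives $\W(\law(y_K),p_0)\lesssim\epsilon$ for suitable $T$ and $\eta$, under Assumptions~\ref{as:1}--\ref{as:3} with $\|x_0\|_{L_4}\le R=1$, $\epsilon\le1$ and $\bar M\le\epsilon/\ell$.}\label{table:summary}
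\end{table}

The powers of $d$ in the first two rows reflect a real restriction on the stepsize. For $x_0=0$, the noise of the last step alone gives $\W^2\ge dG_1$. Accuracy $\mathcal O(1)$ therefore requires $\eta\lesssim d^{-1/(p+1)}$, with $p=0$ in the first row.

Appendix~\ref{app:classical} checks that Theorem~\ref{thm:main} also recovers the known rate $\sqrt{d/m}/K$ for centered strongly log-concave data, with no logarithmic loss.

\subsection{Discussions}

Theorem~\ref{thm:geo} raises two questions. The first is how it fits with the Gaussian lower bounds of order $\sqrt d/\epsilon$. The bound in \cite{GNZ} keeps $f,g$ fixed and asks for accuracy at all small stepsizes. The bound in \cite{Koike} concerns the DDPM recursion. Neither applies to \eqref{eq:geo}, where the drift is matched to the stepsize.

The second is whether a further choice of $f,g$ could remove the term $\Gamma/K$ as well. It cannot, as long as the steps do not overshoot.

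\begin{proposition}\label{prop:lower}
Let $p_0=\N(\mu,\sigma^2I)$ with $\sigma>0$, and let the score be exact. Let $f,g,K,\eta$ be arbitrary, subject to
\begin{equation}\label{eq:over}
B_j\le A_j(\sigma^2+\tau_j),\qquad1\le j\le K .
\end{equation}
Then $\W(\law(y_K),p_0)\ge c\min\{|\mu|,\sigma\sqrt d\}/K$ for an absolute constant $c>0$.
\end{proposition}

Condition \eqref{eq:over} says that each affine map $\Phi_j$ has nonnegative slope. It holds for every VE model, for every VP model with $F_j\le1$ when $\sigma=1$, and for the model of Theorem~\ref{thm:geo} when $\tau_1\le\sigma^2/2$. The target in the proposition has $U=\mu$ and $\Gamma=|\mu|$. So for every $\Gamma\le\sigma\sqrt d$, such models need $\Omega(\Gamma/\epsilon)$ iterations in the worst case. Theorem~\ref{thm:geo} is optimal among them up to the factor $\ell^2$.

\section{Analysis: Proofs of the Main Results}

\subsection{Proof of Theorem~\ref{thm:main}}

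We build a reference chain from noisy observations of $U$, and drive the sampler by the innovations of these observations. Couplings of this kind are standard for the F\"ollmer process and in stochastic localization; see \cite{EMZ,Koike}.

\medskip\noindent\textbf{The reference chain.}
Put $D_{K+1}=I$ and $C_{K+1}=\tau_K$. Let $W^1,\dots,W^{K+1}$ be independent Brownian motions on $[0,1]$, independent of $U$. Define
\[
Y_t^j=t\,C_j^{-1/2}D_jU+W_t^j,\qquad \mathcal F_j=\sigma(Y^i:i>j),\qquad \bar U_j=\E[U\mid\mathcal F_j].
\]
Start from $N_K=\sqrt{\tau_K}\,W_1^{K+1}$, $Z_K=\sqrt{\tau_K}\,Y_1^{K+1}-\mu$ and $\Pi_K=I$, and set
\begin{gather*}
N_{j-1}=(I-D_j)N_j+\sqrt{C_j}\,W_1^j,\qquad Z_{j-1}=(I-D_j)Z_j+\sqrt{C_j}\,Y_1^j,\\
\Pi_{j-1}=(I-D_j)\Pi_j .
\end{gather*}
Then $Z_j$ is $\mathcal F_j$-measurable and $N_j$ is independent of $U$. Let $\zeta_j=\sum_{i=j+1}^{K+1}C_i^{-1/2}D_iW_1^i$. Backward induction on $j$ gives
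\begin{equation}\label{eq:cov}
\begin{gathered}
Z_j=U+N_j-\Pi_j\mu,\qquad \tau_K\Pi_j^2\preceq\Xi_j,\\
\Cov N_j=\Xi_j,\qquad\Cov\zeta_j=Q_j,\qquad\Cov(N_j,\zeta_j)=I .
\end{gathered}
\end{equation}
By Bayes' formula, the law of $U$ given $\mathcal F_j$ is $\nu_{Q_j,\,Q_jU+\zeta_j}$. On the other hand, Tweedie's formula gives
\begin{equation}\label{eq:tweedie}
s_j(z)=P_j(u_j(z)-z),\qquad u_j(z)=\text{the mean of }\nu_{P_j,P_jz}.
\end{equation}

We record two consequences for $1\le j\le K$. Let $x$ and $q$ be the eigenvalues of $P_j\Xi_j$ and $P_j^{-1}Q_j$ on an eigenvector of $S$. The Cauchy--Schwarz inequality and \eqref{eq:cov} give $xq\ge1$. So both $x+1/x-2$ and $q+1/q-2$ are at most $x+q-2\le(\delta_j^\circ)^2$. Since $(\log q)^2\le q+1/q-2=(q-1)^2/q$, and likewise for $x$, we obtain
\begin{equation}\label{eq:sandwich}
P_j\Xi_j\preceq e^{\delta_j}I,\qquad e^{-\delta_j}I\preceq P_j^{-1}Q_j\preceq e^{\delta_j}I,\qquad\|P_j^{-1}Q_j-I\|\le\delta_j^\circ e^{\delta_j/2}.
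\end{equation}

Next let $L=\Sigma(\Sigma+P_j^{-1})^{-1}$. The estimator $\mu+L(U+N_j-\mu)$ of $U$ is $\mathcal F_j$-measurable. By \eqref{eq:sandwich}, its error covariance is at most
\[
e^{\delta_j}\bigl[(I-L)\Sigma(I-L)^\top+LP_j^{-1}L^\top\bigr]=e^{\delta_j}P_j^{-1}(\Sigma+P_j^{-1})^{-1}\Sigma .
\]
The conditional mean does at least as well, and $P_j^{-1}\succeq\tau_jI$. Therefore
\begin{equation}\label{eq:mmse}
\|P_j^{1/2}(U-\bar U_j)\|_{L_2}^2\le e^{\delta_j}\Gamma_j^2/\tau_j .
\end{equation}

The next two propositions compare the noise and the drift of $Z_j$ with those of the sampler.

\begin{proposition}\label{prop:noise}
For $1\le j\le K+1$ we can write $\sqrt{C_j}\,Y_1^j=D_j\bar U_j+\sqrt{C_j}\,\xi_j+\Delta_j$, where $\xi_j\sim\N(0,I)$ is $\mathcal F_{j-1}$-measurable and independent of $\mathcal F_j$, and $\E[\Delta_j\mid\mathcal F_j]=0$. Moreover,
\begin{align*}
\|\Delta_{K+1}\|_{L_2}&\le\min\bigl\{\|U-\mu\|_{L_2},\ \|U-\mu\|_{L_4}^2/\sqrt{\tau_K}\bigr\},\\
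\|\Delta_j\|_{L_2}&\le(1-A_j)\Gamma+\sqrt{\chi_j}\,B_j\Gamma_j/\tau_j\qquad(j\le K).
\end{align*}
\end{proposition}

\begin{proposition}\label{prop:drift}
For $1\le j\le K$, $\ \|P_j(\bar U_j-u_j(Z_j))\|_{L_2}\le\psi(\delta_j)\Gamma_j/\tau_j$.
\end{proposition}

\subsubsection{Completing the Proof of Theorem~\ref{thm:main}}

\begin{proof}
The vectors $\xi_j$ of Proposition~\ref{prop:noise} are independent and standard Gaussian. Use them in \eqref{eq:z}, with $z_K=\sqrt{\tau_K}\,\xi_{K+1}$. Then $(z_j)$ has the law of the sampler, $z_j$ is $\mathcal F_j$-measurable, and $Z_K-z_K=\Delta_{K+1}$.

By \eqref{eq:tweedie}, $\Phi_j(z)=(I-D_j)z+B_jP_ju_j(z)$. Hence
\[
Z_{j-1}-z_{j-1}=\Phi_j(Z_j)-\Phi_j(z_j)+\mathcal R_j+\Delta_j,
\]
where
\[
\mathcal R_j=(1-A_j)\bar U_j+B_jP_j(\bar U_j-u_j(Z_j))+B_j(s_j-\hat s_j)(z_j).
\]
Proposition~\ref{prop:drift} and Assumption~\ref{as:3} give
\[
\|\mathcal R_j\|_{L_2}\le(1-A_j)\Gamma+\psi(\delta_j)B_j\Gamma_j/\tau_j+B_ja_jM_j .
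\]
The term $\Delta_j$ is orthogonal to all the others, which are $\mathcal F_j$-measurable. Thus $e_j=\|Z_j-z_j\|_{L_2}$ satisfies
\[
e_{j-1}^2\le(\gamma_je_j+\|\mathcal R_j\|_{L_2})^2+\|\Delta_j\|_{L_2}^2 .
\]
Induction with $\sqrt{(x+y)^2+z^2}\le x+\sqrt{y^2+z^2}$, for $x\ge0$, yields
\[
e_0\le\sum_{j=1}^Kw_{j-1}\|\mathcal R_j\|_{L_2}+\Bigl(\sum_{j=1}^{K+1}w_{j-1}^2\|\Delta_j\|_{L_2}^2\Bigr)^{1/2}.
\]
Insert the bounds on $\Delta_j$. By Minkowski's inequality, we may take the term $j=K+1$ and the terms $(1-A_j)\Gamma$ out of the square root. Then use $2(1-A_j)\le F_j^2$.

By \eqref{eq:cov}, $Z_0+\Pi_0\mu$ has law $\nu*\N(0,\Xi_0)$, and $|\Pi_0\mu|\le|\mu|\,\|\Xi_0\|^{1/2}/\sqrt{\tau_K}$. This proves \eqref{eq:main}. Coupling $U+\Xi_0^{1/2}\xi$ with $U+S^{1/2}\xi$, for an independent $\xi\sim\N(0,I)$, gives \eqref{eq:main2}.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:noise}}

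\begin{proof}
Let $m_t$ and $\mathsf C_t$ be the mean and covariance of $U$ given $\mathcal F_j$ and $(Y_s^j)_{s\le t}$. We use two standard facts from filtering \cite[Chapters 7 and 8]{LS}. The process $\hat W_t=Y_t^j-C_j^{-1/2}D_j\int_0^tm_s\,ds$ is a Brownian motion in this filtration, and $dm_t=C_j^{-1/2}\mathsf C_tD_j\,d\hat W_t$.

Take $\xi_j=\hat W_1$ and $\Delta_j=D_j\int_0^1(m_t-m_0)\,dt$. Since $m_t$ is a martingale with $m_0=\bar U_j$, the decomposition has the stated properties, and
\begin{equation}\label{eq:Delta}
\|\Delta_j\|_{L_2}^2\le\|D_j(m_1-m_0)\|_{L_2}^2=\frac1{C_j}\int_0^1\E\|D_j\mathsf C_tD_j\|_F^2\,dt .
\end{equation}
The middle expression is also at most $\|D_j(U-\bar U_j)\|_{L_2}^2$. For $j=K+1$, the claim follows from these two bounds and $\E(\tr\mathsf C_t)^2\le\E|U-\mu|^4$.

For $j\le K$, the conditional law of $U$ has the form $\nu_{Q,\theta}$ with $Q=Q_j+tD_j^2/C_j$. Applying \eqref{eq:BL} to linear functions gives $\mathsf C_t\preceq\kappa Q_j^{-1}$. Hence
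\[
\|D_j\mathsf C_tD_j\|_F^2\le\kappa\|D_j^2Q_j^{-1}\|\,\tr(D_j\mathsf C_tD_j).
\]
As $\E\mathsf C_t\preceq\E\mathsf C_0$, we obtain $\|\Delta_j\|_{L_2}^2\le e^{-\delta_j}\chi_j\|D_j(U-\bar U_j)\|_{L_2}^2$. Finally, $e^{-\delta_j}\chi_j\le1$, and \eqref{eq:mmse} gives
\[
\|D_j(U-\bar U_j)\|_{L_2}\le(1-A_j)\Gamma+e^{\delta_j/2}B_j\Gamma_j/\tau_j .\qedhere
\]
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:drift}}

Both $\bar U_j$ and $u_j(Z_j)$ are means of tilts of $\nu$. The second uses a noise covariance with relative error of order $\delta_j$. When $\delta_j\sqrt d$ is large, the true and the assumed noise laws can be nearly singular, so a change of measure does not help. We interpolate between the two tilts and integrate by parts in the Gaussian variables, a method familiar from spin glass theory \cite{Tal}. This gives the following lemma, proved in Appendix~\ref{app:key}.

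\begin{lemma}\label{lem:key}
Let $U\sim\nu$ have a finite second moment. For $t\in[0,1]$, let $Q(t)=Q(0)+t\dot Q\succ0$ be deterministic and let $\zeta(t)=\zeta(0)+t\dot\zeta$, where $(\zeta(0),\dot\zeta)$ is Gaussian and independent of $U$. Suppose that $\Cov\zeta(t)\preceq\sigma^2I$ and $\Cov\dot\zeta\preceq\delta^2I$. Suppose also that every $\pi=\nu_{Q(t),\theta}$ satisfies $\Var_\pi\phi\le c\int|\nabla\phi|^2d\pi$ for polynomials $\phi$ of degree at most two. Let $m(t)$ be the mean of $\pi_t=\nu_{Q(t),\,Q(t)U+\zeta(t)}$. Then
\[
\|m(1)-m(0)\|_{L_2}\le(e^\omega-1)\Bigl(\E\int|u-U|^2\,\pi_0(du)\Bigr)^{1/2},
\]
where $\omega=c\|\dot Q\|+\sqrt c\,|\E\dot\zeta|+\delta\sqrt{c+4c^2\sigma^2}$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:drift}]
Apply the lemma to $P_j^{1/2}U$, with
\[
Q(0)=P_j^{-1}Q_j,\quad Q(1)=I,\quad\zeta(0)=P_j^{-1/2}\zeta_j,\quad\zeta(1)=P_j^{1/2}(N_j-\Pi_j\mu).
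\]
Then $m(0)=P_j^{1/2}\bar U_j$ and $m(1)=P_j^{1/2}u_j(Z_j)$. By \eqref{eq:cov}, $\Cov\dot\zeta=P_j\Xi_j+P_j^{-1}Q_j-2I$, so we may take $\delta=\delta_j^\circ$. By \eqref{eq:BL}, \eqref{eq:cov} and \eqref{eq:sandwich}, we may take $c=\kappa e^{\delta_j}$ and $\sigma^2=e^{\delta_j}$, and we have
\[
\|\dot Q\|\le\delta_j^\circ e^{\delta_j/2},\qquad|\E\dot\zeta|\le e^{\delta_j/2}|\mu|/\sqrt{\tau_K}.
\]
Therefore $\omega\le(1+\sqrt5)\kappa\delta_je^{3\delta_j/2}\le4\kappa\delta_je^{2\delta_j}$.

The measure $\pi_0$ is the true conditional law of $P_j^{1/2}U$ given $\mathcal F_j$. So the expectation on the right side of the lemma equals $2\|P_j^{1/2}(U-\bar U_j)\|_{L_2}^2$. The claim follows from \eqref{eq:mmse} and $\|P_j\|\le1/\tau_j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:geo}}

\begin{proof}
We have $0<\log(\tau_K/\tau_1)\le6\ell$. Hence $K\eta\le12\ell$ and $\eta\le1/(4\ell)\le1/4$. Since $A_1^2\ge1-\eta/2$, equation \eqref{eq:ABC} gives $F_1\le1/2$ and $F_1^2\le2\eta$. In particular, $w_j\lesssim1$ by \eqref{eq:w}, and $B_1\le2\tau_1$. For $j\ge2$ we have $A_j=1$ and $B_j=C_j=h_j=(e^\eta-1)\tau_{j-1}$. Note also that $\|U\|_{L_4}\le R$ by Jensen's inequality, and $\tr S\le R^2\le\tau_K$.

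\medskip\noindent\textbf{Bounding the mismatch.}
Fix an eigenvalue $v$ of $S$, put $r_j=v+\tau_j$, and identify each matrix with its corresponding eigenvalue. For $j\ge1$, solving \eqref{eq:XiQ} gives
\begin{equation}\label{eq:solve}
\frac{\Xi_j}{r_j^2}=\frac{\tau_K}{r_K^2}+\sum_{i=j+1}^K\frac{h_i}{r_{i-1}^2},\qquad Q_j=\frac1{\tau_K}+\sum_{i=j+1}^K\frac{h_i}{r_i^2}.
\end{equation}
Since $1/r_j=1/r_K+\sum_{i>j}h_i/(r_ir_{i-1})$, it follows that
\begin{equation}\label{eq:VE}
\frac{\Xi_j}{r_j}+r_jQ_j-2=\frac{r_jv^2}{\tau_Kr_K^2}+r_j\sum_{i=j+1}^K\frac{h_i^2}{r_ir_{i-1}}\Bigl(\frac1{r_{i-1}}-\frac1{r_i}\Bigr).
\end{equation}
The right side is at most $v^2/\tau_K^2+(e^\eta-1)^2$. Thus $\delta_j\lesssim\eta+\epsilon/(R\ell)\lesssim1$. By \eqref{eq:sandwich}, $\chi_j\lesssim h_j/\tau_j\le\eta$ for $j\ge2$. Also $\chi_1\lesssim1$.

\medskip\noindent\textbf{Bounding $\mathcal G$.}
We have $\Xi_0=(A_1-B_1/r_1)^2\Xi_1+C_1$ and $\Xi_1\lesssim r_1$. Therefore
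\[
\bigl|\sqrt{\Xi_0}-A_1\sqrt{\Xi_1}\bigr|\le B_1\sqrt{\Xi_1}/r_1+\sqrt{C_1}\lesssim\sqrt{\tau_1}.
\]
If $v\le\tau_1$, this gives $|\sqrt{\Xi_0}-\sqrt v|\lesssim\sqrt{\tau_1}$.

Suppose $v>\tau_1$. Let $\varphi(u)=e^u/(1+e^u)^2$ be the logistic density, and let $u_0=\log(\tau_1/v)$. Since $A_1^2(e^\eta-1)=\eta$, equation \eqref{eq:solve} becomes
\[
x:=\frac{A_1^2\,v\,\Xi_1}{r_1^2}=\frac{A_1^2v\tau_K}{r_K^2}+\eta\sum_{i=0}^{K-2}\varphi(u_0+i\eta).
\]
The Fourier transform of $\varphi$ is $s\mapsto\pi s/\sinh(\pi s)$. By Poisson summation,
\[
\Bigl|\eta\sum_{i\in\mathbb Z}\varphi(u_0+i\eta)-1\Bigr|\le2\sum_{k\ge1}\frac{2\pi^2k/\eta}{\sinh(2\pi^2k/\eta)}\lesssim e^{-\pi^2/\eta}.
\]
Bounding the terms with $i<0$ or $i\ge K-1$ by $\varphi(u)\le e^{-|u|}$, we obtain
\[
|x-1|\lesssim e^{-\pi^2/\eta}+\tau_1/v+v/\tau_K .
\]
Now $A_1\sqrt{\Xi_1}=\sqrt x\,(\sqrt v+\tau_1/\sqrt v)$ and $|\sqrt x-1|\le|x-1|$. So for every eigenvalue $v$,
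\[
\bigl|\sqrt{\Xi_0}-\sqrt v\bigr|\lesssim\sqrt{\tau_1}+\sqrt v\,\bigl(e^{-\pi^2/\eta}+R^2/\tau_K\bigr).
\]
Summing the squares gives $\mathcal G\lesssim\sqrt{d\tau_1}+R(e^{-\ell}+R^2/\tau_K)\lesssim\epsilon$.

\medskip\noindent\textbf{Bounding the other terms.}
Since $\|\Xi_0\|^{1/2}\le R+\mathcal G$, we have $\mathcal E_0\lesssim R^2/\sqrt{\tau_K}\le\epsilon$. In $\mathcal E_1$, the step $j=1$ contributes $\lesssim\eta\Gamma+\epsilon$, because $\Gamma_1\le\sqrt{d\tau_1}=\epsilon$. The part $\epsilon/(R\ell)$ of the bound on $\delta_j$ contributes $\lesssim K\eta\,\Gamma\epsilon/(R\ell)\lesssim\epsilon$. Hence
\begin{equation}\label{eq:E1}
\mathcal E_1\lesssim\epsilon+\eta\Gamma+\eta^2\sum_{j\ge2}w_{j-1}\Gamma_j+\Bigl(\eta^3\sum_{j\ge2}w_{j-1}^2\Gamma_j^2\Bigr)^{1/2}.
\end{equation}
With $\Gamma_j\le\Gamma$ we get $\mathcal E_1\lesssim\epsilon+\eta\ell\,\Gamma$. Also $\mathcal E_2\lesssim\bar M\sum_jh_j/\tau_j\lesssim\ell\bar M$. This proves \eqref{eq:geo1}.

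For \eqref{eq:geo2}, we have $\gamma_1\le1$ and $m\tau_1\le1$, so \eqref{eq:wm} gives $w_{j-1}\lesssim1/(1+m\tau_j)$. Moreover $\Gamma_j\le\sqrt{n\tau_j}$, and $\Gamma\le|\mu|+\sqrt{n/m}$ because $\Sigma\preceq\Cov x_0\preceq I/m$. Summing geometric series on either side of $\tau_j=1/m$ gives
\[
\eta\sum_j\frac{\sqrt{\tau_j}}{1+m\tau_j}\lesssim\frac1{\sqrt m},\qquad\eta\sum_j\frac{\tau_j}{(1+m\tau_j)^2}\lesssim\frac1m .
\]
So \eqref{eq:E1} yields $\mathcal E_1\lesssim\epsilon+\eta(|\mu|+\sqrt{n/m})$. Finally,
\[
\mathcal E_2\lesssim M\sum_j\frac{h_j}{1+m\tau_j}\le\frac Mm\log(1+m\tau_K).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

\begin{proof}
The idea is that Euler steps inflate the variance, and a drift that corrects this must bias the mean. By scaling, let $\sigma=1$. Put
\[
r_j=1+\tau_j,\qquad b_j=B_j/r_j,\qquad k_j=h_j/r_j,\qquad\alpha_j=w_{j-1}(1-A_j).
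\]
By \eqref{eq:over}, $b_j\le A_j\le1$ and $w_j=\prod_{i\le j}(A_i-b_i)\in[0,1]$. In particular, $w_{j-1}-w_j=\alpha_j+w_{j-1}b_j$. Solving the linear recursion \eqref{eq:z} shows that $y_K\sim\N((1-u)\mu,\Xi I)$, where
\[
u=w_K+\sum_j\alpha_j,\qquad\Xi=w_K^2\tau_K+\sum_jw_{j-1}^2C_j .
\]
Thus $\W^2=u^2|\mu|^2+d(\sqrt\Xi-1)^2$. It suffices to show that, when $u\le1/20$,
\begin{equation}\label{eq:goal}
\Xi-1+240u\ge\frac1{1152K}.
\end{equation}

\noindent\textbf{A one-step inequality.}
Let $H_j=\max_{0\le\theta\le1}(2\theta w_j-\theta^2/r_j)$. The maximum is attained at $\theta_j=\min\{1,w_jr_j\}$, and we have $H_0=1$ and $H_K\le2w_K$. Fix $j$ and write $\theta=\theta_{j-1}$, $w=w_{j-1}$. Using this $\theta$ in the definition of $H_j$ gives
\[
H_{j-1}-H_j\le2\alpha_j+2\theta wb_j-\theta^2\Bigl(\frac{h_j}{r_j^2}+\frac{k_j^2}{r_{j-1}}\Bigr).
\]
We claim that
\begin{equation}\label{eq:claim}
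X:=2\theta wb_j-w^2C_j\le\frac{\theta^2h_j}{r_j^2}+\frac{\theta^2k_j^2}{2r_{j-1}}+238\alpha_j .
\end{equation}
If $F_j>1$, then $1-A_j>1/4$ and $X\le2w\le8\alpha_j$. If $F_j\le1$, then $X=wC_j(2\theta e^{F_j}/r_j-w)$, which is nonpositive when $wr_j\ge2e$. In the remaining case, use $C_j\le h_j$ and $e^{F_j}-1\le2F_j$ to get
\[
X\le\frac{\theta^2h_j}{r_j^2}+4\theta wF_jk_j\le\frac{\theta^2h_j}{r_j^2}+\frac{\theta^2k_j^2}{2r_{j-1}}+8w^2r_{j-1}F_j^2 .
\]
Here $wr_{j-1}\le2e$, and $F_j^2\le2e(1-A_j)$ by \eqref{eq:ABC}. The last term is therefore at most $32e^2\alpha_j\le238\alpha_j$. This proves \eqref{eq:claim}. Summing over $j$ gives
\begin{equation}\label{eq:sum}
\Xi-1+240u\ge\frac12\sum_{j=1}^K\frac{\theta_{j-1}^2}{r_{j-1}}k_j^2 .
\end{equation}

\noindent\textbf{Bounding the sum.}
Let $J$ be the first index with $r_J>2$ or $w_J<1/2$. It exists because $w_K\le u\le1/20$. For $j\le J$ we have $\theta_{j-1}^2/r_{j-1}\ge1/4$.

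If $r_J>2$, then $1/2>\prod_{j\le J}(1-k_j)\ge1-\sum_{j\le J}k_j$. If $w_J<1/2$, we use $w_{j-1}-w_j\le5\alpha_j+3k_j$, which follows by separating the cases $F_j>1$ and $F_j\le1$. It gives $1/2<5u+3\sum_{j\le J}k_j$. In both cases $\sum_{j\le J}k_j\ge1/12$, so $\sum_{j\le J}k_j^2\ge1/(144K)$. With \eqref{eq:sum}, this proves \eqref{eq:goal}.
\end{proof}

\section{Conclusion and Future Work}

We have bounded the Wasserstein error of the Euler sampler, for every forward process of the form \eqref{eq:forward}, by an explicit Gaussian term and a dimension-free remainder. A suitable forward process makes the Gaussian term negligible and gives the complexity $\widetilde{\mathcal O}(1+\Gamma/\epsilon)$.

Several questions remain. Our lower bound uses a nonzero mean and condition \eqref{eq:over}; we have not proved one for centered non-Gaussian data. Our upper bound does not exploit smoothness of $\nu$, so for smooth data and constant $\beta$ the first row of Table~\ref{table:summary} is weaker than the bounds of \cite{Koike,ZPW}. We have not optimized the dependence on $\kappa$ and $\Lambda$, or the logarithms. Finally, Assumption~\ref{as:3} concerns the law of the iterates. Replacing it by an error under the forward marginals requires further conditions on the estimated score \cite{Zhou}.

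\appendix

\section{Additional Technical Proofs}

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

\begin{proof}
Let $\mathsf C_t$ be the covariance of $\pi_t$, and let $r(t)=\E\int|u-U|^2\pi_t(du)$. Then $\E\tr\mathsf C_t\le r(t)$. The covariance of $\nu_{Q(t),\theta}$ is at most $cI$, so its mean is $c$-Lipschitz in $\theta$. At $\theta=0$ the mean is continuous in $t$. It follows that $r$ is bounded on $[0,1]$.

Differentiating the density of $\pi_t$ gives, for every polynomial $\phi$,
\begin{equation}\label{eq:der}
\frac d{dt}\int\phi\,d\pi_t=\Cov_{\pi_t}(\phi,H),\qquad H(u)=\langle\dot\zeta,u\rangle-\tfrac12\langle u-U,\dot Q(u-U)\rangle .
\end{equation}
We claim that
\begin{equation}\label{eq:varH}
c\,\E\Var_{\pi_t}H\le\omega^2r(t).
\end{equation}
Put $\zeta'=\dot\zeta-\E\dot\zeta$ and split $H$ into three parts. The quadratic part has expected variance at most $c\|\dot Q\|^2r(t)$. The part $\langle\E\dot\zeta,u\rangle$ has expected variance at most $|\E\dot\zeta|^2r(t)$. The part $\langle\zeta',u\rangle$ has variance $\langle\zeta',\mathsf C_t\zeta'\rangle$, where $\mathsf C_t$ is correlated with $\zeta'$.

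To treat this last part, condition on $U$. The first and second derivatives of $\mathsf C_t$ with respect to $\zeta(t)$ are the third and fourth cumulant tensors of $\pi_t$. They are bounded, by the assumed variance inequality. Let $\mathsf K$ be the fourth cumulant tensor, and let $J=\Cov(\zeta',\zeta(t))$, so that $\|J\|\le\delta\sigma$. Two Gaussian integrations by parts give
\[
\E\langle\zeta',\mathsf C_t\zeta'\rangle=\E\tr(\mathsf C_t\Cov\zeta')+\E\sum_{i,j,k,l}J_{ik}J_{jl}\mathsf K_{ijkl}.
\]
Since $\mathsf K$ is symmetric, we may replace $J$ by its symmetric part $J_s$. With $\bar u=u-m(t)$, the definition of the fourth cumulant gives
\begin{align*}
\sum_{i,j,k,l}J_{ik}J_{jl}\mathsf K_{ijkl}
&=\Var_{\pi_t}\langle\bar u,J_s\bar u\rangle-2\|\mathsf C_t^{1/2}J_s\mathsf C_t^{1/2}\|_F^2\\
&\le4c\int|J_s\bar u|^2d\pi_t\le4c\,\delta^2\sigma^2\tr\mathsf C_t .
\end{align*}
Hence $\E\langle\zeta',\mathsf C_t\zeta'\rangle\le\delta^2(1+4c\sigma^2)r(t)$. Combining the three parts by Minkowski's inequality proves \eqref{eq:varH}.

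Now apply \eqref{eq:der} to linear functions and to $|u-U|^2$. The Cauchy--Schwarz inequality and the variance inequality give
\[
|\dot m(t)|\le(c\Var_{\pi_t}H)^{1/2},\qquad
\Bigl|\frac d{dt}\int|u-U|^2d\pi_t\Bigr|\le2\Bigl(\int|u-U|^2d\pi_t\Bigr)^{1/2}(c\Var_{\pi_t}H)^{1/2}.
\]
By \eqref{eq:varH}, $\|\dot m(t)\|_{L_2}\le\omega\sqrt{r(t)}$ and $r(t)\le r(0)+2\omega\int_0^tr$. Gronwall's inequality yields $r(t)\le e^{2\omega t}r(0)$. Therefore
\[
\|m(1)-m(0)\|_{L_2}\le\sqrt{r(0)}\int_0^1\omega e^{\omega t}dt=(e^\omega-1)\sqrt{r(0)}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:classes}}\label{app:classes}

\begin{proof}
(a) The Brascamp--Lieb inequality \cite{BL} implies that a $1$-strongly log-concave law has Poincar\'e constant at most one. The image of $\nu_{Q,\theta}$ under $Q^{1/2}$ is such a law on its affine hull, which gives \eqref{eq:BL} with $\kappa=1$. Log-concave laws have all moments. Convolution preserves log-concavity, so we may take $\lambda=0$.

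(b) We use the argument behind the Brownian transport map \cite{MS}. As $S=0$, we have $Q=I/\tau$ for some $\tau>0$. Then $\nu_{Q,\theta}$ is the law of $x_0$ given $x_0+W_\tau=\tau\theta$. Under this conditioning, $Y_t=x_0+W_{\tau-t}$ solves
\[
dY_t=\nabla\log q_{\tau-t}(Y_t)\,dt+d\bar W_t,\qquad Y_0=\tau\theta,\quad t<\tau .
\]
The drift is Lipschitz on compact subintervals of $[0,\tau)$. If the Brownian path is shifted by $\int_0^\cdot k(s)\,ds$, the new solution $Y'$ satisfies $\frac d{dt}|Y_t'-Y_t|\le\lambda(\tau-t)|Y_t'-Y_t|+|k(t)|$. Hence $|Y_t'-Y_t|\le e^\Lambda\sqrt\tau\,\|k\|_{L^2[0,\tau]}$.

The Gaussian Poincar\'e inequality on Wiener space now gives $\Var\phi(Y_t)\le e^{2\Lambda}\tau\,\E|\nabla\phi(Y_t)|^2$. The process $Y$ is a Brownian bridge to an endpoint with Gaussian tails, so $Y_t\to x_0$ in $L_4$ as $t\uparrow\tau$. Passing to the limit proves \eqref{eq:BL}.
\end{proof}

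\section{Derivation of Results in Table~\ref{table:summary}}\label{app:table}

The last row is Theorem~\ref{thm:geo}. For the other rows we take $S=0$, as Proposition~\ref{prop:classes}(b) allows. All matrices in \eqref{eq:XiQ} are then scalars. Write $\rho_i=h_i/\tau_{i-1}$ for $i\ge2$.

\subsection{Variance-Preserving and Variance-Exploding SDEs}

\begin{lemma}\label{lem:mismatch}
Let $S=0$. Suppose that $F_i\le\min\{1/2,\rho_i\}$ for $i\ge2$, and that $\sum_{i\ge2}\rho_i^2\lesssim1$. Then $\delta_j^\circ\lesssim\bar\rho_j:=\max_{i>j}\rho_i$ for $1\le j<K$, and $\delta_K^\circ=0$.
\end{lemma}

\begin{proof}
By \eqref{eq:cov}, $(\delta_j^\circ)^2I=\tau_j\Cov(N_j/\tau_j-\zeta_j)$. Let $\pi_i=\prod_{j<k\le i}(1-D_k)\tau_k/\tau_{k-1}$. Expanding $N_j$ and $\zeta_j$ in the independent vectors $W_1^i$ gives
\[
(\delta_j^\circ)^2=\frac{\tau_j}{\tau_K}(\pi_K-1)^2+\tau_j\sum_{i=j+1}^K\frac1{C_i}\Bigl(\frac{\pi_{i-1}C_i}{\tau_{i-1}}-D_i\Bigr)^2 .
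\]
The $\rho_i$ are bounded. By \eqref{eq:ABC}, $C_i\ge h_i/e$ and
\[
\Bigl|\frac{(1-D_i)\tau_i}{\tau_{i-1}}-1\Bigr|=\frac{|(A_i-1)\tau_i+h_i-B_i|}{\tau_{i-1}}\lesssim\rho_i^2,\qquad\Bigl|\frac{C_i}{\tau_{i-1}}-D_i\Bigr|\lesssim\rho_i^2 .
\]
Since $\sum\rho_k^2\lesssim1$, we get $|\pi_i-1|\lesssim\sum_{j<k\le i}\rho_k^2\lesssim\bar\rho_j\log(\tau_i/\tau_j)$. The first term in the expansion is thus $\lesssim\bar\rho_j^2$. The second is
\[
\lesssim\bar\rho_j^2\,\tau_j\sum_{i>j}\Bigl(1+\log\frac{\tau_i}{\tau_j}\Bigr)^2\frac{h_i}{\tau_{i-1}^2}
\lesssim\bar\rho_j^2\int_1^\infty\frac{(1+\log x)^2}{x^2}\,dx\lesssim\bar\rho_j^2 .\qedhere
\]
\end{proof}

In each of the first four rows, choose $T$ so that $\tau(T)=\ell^2/\epsilon^2$. Then $1\lesssim T\lesssim\ell$. For a VP model put $\mathcal I(t)=\int_0^t\beta$. Then
\[
\tau=e^{\mathcal I}-1,\qquad F_j=\tfrac12\log\frac{1+\tau_j}{1+\tau_{j-1}}\le\rho_j\quad(j\ge2),\qquad(\log\tau)'\le\beta+\beta/\mathcal I .
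\]
In our three VP examples, $\beta\lesssim\ell$ on $[0,T]$ and $\beta/\mathcal I\lesssim1+1/t$. In the VE example, $(\log\tau)'\le1+1/t$.

We will take $\eta\le c\ell^{-3}$ for a small constant $c$, with $\log(1/\eta)\lesssim\ell$. In all four cases we then have
\[
F_j\le\tfrac12,\qquad\rho_j\lesssim b_j:=\tfrac1j+\eta\ell,\qquad\sum_jb_j^2\lesssim1,\qquad\sum_j\frac{h_j}{\tau_j}\le1+\log\frac{\tau_K}{\tau_1}\lesssim\ell .
\]
Lemma~\ref{lem:mismatch} and \eqref{eq:sandwich} give $\delta_j\lesssim b_j+\epsilon/\ell$, $\chi_j\lesssim b_j$ and $\Xi_0\lesssim\tau_1$. Also $B_j/\tau_j\lesssim h_j/\tau_j\lesssim b_j$ and $\sum_jF_j^2\lesssim\eta\ell^2$. Theorem~\ref{thm:main} and \eqref{eq:w} now yield
\[
\W(\law(y_K),p_0)\lesssim\epsilon+\ell\bar M+\eta\ell^3+\Theta,\qquad
\Theta=\sqrt{d\tau_1}+\sum_j\frac{\Gamma_j}{j^2}+\Bigl(\sum_j\frac{\Gamma_j^2}{j^3}\Bigr)^{1/2}.
\]
By \eqref{eq:Gj}, $\Gamma_j^2\le\min\{1,d\tau_j\}$. For VP models this is $\lesssim\min\{1,d\,\mathcal I(j\eta)\}$.
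\begin{itemize}
\item If $\beta=1$, then $\Gamma_j\lesssim\sqrt{dj\eta}$ and $\Theta\lesssim\sqrt{d\eta}$. Take $\eta$ of order $\epsilon^2/(d\ell^3)$.
\item If $\beta=t^p$ with $p\ge1$, then $\Gamma_j\lesssim\min\{1,j/j_*\}$ with $j_*=1/(\eta d^{1/(p+1)})$. For $j_*\ge1$ this gives $\Theta\lesssim(1+\log j_*)/j_*$. Take $\eta$ of order $\epsilon/(\ell^3d^{1/(p+1)})$.
\item In the two exponential cases, $\sqrt{d\tau_j}\lesssim\epsilon$ for $j\eta\le1$, so $\Theta\lesssim\epsilon+\eta$. Take $\eta$ of order $\epsilon/\ell^3$.
\end{itemize}
In each case the error is $\lesssim\epsilon$, and $K=T/\eta\lesssim\ell/\eta$ is as stated in the table.

\subsection{Recovering the Rate $\sqrt{d/m}/K$}\label{app:classical}

Let $p_0$ be centered and $m$-strongly log-concave, and let the score be exact. By scaling, assume $m=1$. Take $S=0$ and a VE model with $\tau_j=(j/(K+1-j))^4$. Consecutive positive levels have bounded ratio, and $h_j/\tau_j$ is comparable to
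\[
b_j=\frac1j+\frac1{K+1-j}=\frac{2+\tau_j^{1/4}+\tau_j^{-1/4}}{K+1}.
\]
Identity \eqref{eq:VE} holds for every VE model. With $v=0$ it gives
\[
\delta_j^2\lesssim\frac{\tau_j}{K^2}\int_{\tau_j}^\infty(\tau^{1/2}+\tau^{-1/2})\frac{d\tau}{\tau^2}\lesssim b_j^2 ,
\]
and hence $\chi_j\lesssim b_j$. We also have $w_j\le1/(1+\tau_j)$ by \eqref{eq:wm}, and $\Gamma_j\le\sqrt{d\tau_j}$. Comparing the sums in $\mathcal E_1$ with integrals,
\[
\mathcal E_1\lesssim\frac{\sqrt d}K\biggl[\int_0^\infty\frac{\tau^{1/4}+\tau^{-1/4}}{\sqrt\tau\,(1+\tau)}\,d\tau+\Bigl(\int_0^\infty\frac{\tau^{1/2}+\tau^{-1/2}}{(1+\tau)^2}\,d\tau\Bigr)^{1/2}\biggr]\lesssim\frac{\sqrt d}K .
\]
Finally, $\mathcal G\lesssim\sqrt{d\tau_1}=\sqrt d/K^2$ and $\mathcal E_0\le\sqrt d/K^4$. Undoing the scaling gives $\W(\law(y_K),p_0)\lesssim\sqrt{d/m}/K$.

\end{document}
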